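\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{When Do Identical Users Specialize?\\ A Short Proof of the Shelf-Life Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When users search for news and pass it to their neighbors, the division of labor depends on how long news stays fresh. Ramachandran and Chaintreau expressed this as a \emph{dichotomy} in a game of perishable public goods with polynomial costs. On an undirected network, the Nash equilibrium is unique if the shelf life is below a threshold set by the lowest eigenvalue. On a symmetric graph of degree at least three, the symmetric equilibrium is unstable under simultaneous best responses for a long shelf life that does not depend on the graph.

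This paper proves each half in a few lines, using only calculus and the Rayleigh bound. We take the logarithm of the first-order condition and leave it unsolved. Both halves then follow by subtracting two copies of that equation. The proofs need no Lambert function, no theory of network normal goods and no fixed point theorem. They also give uniqueness at the threshold itself, and instability on all regular graphs of degree at least two, for every cost exponent.
\end{abstract}

\section{Introduction}

A user who finds an article worth reading also informs her neighbors, so everyone has a reason to leave the search to others. Ramachandran and Chaintreau~\cite{RC} observed on Twitter that this work is more concentrated for media whose content lasts longer. They explained the observation with a public goods game in which information expires after a shelf life $\tau$. Their main result consists of two theorems: the equilibrium is unique for short-lived content, and the symmetric equilibrium is unstable for long-lived content.

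Our goal is to find the most direct reason for this dichotomy. The original argument solves for the best response with the Lambert function and then estimates its derivative. For the first theorem, it hands this estimate to a general theorem of Allouch~\cite{Allouch}, which supplies both existence and uniqueness. Is either step needed? Can a single observation account for both regimes?

Our answer is that, in suitable units, an equilibrium is a positive solution of
\[
\ln x_i+x_i+\sum_{j\in N(i)}x_j=\beta\qquad\text{for every player } i,
\]
where $\beta$ increases with $\tau$. The network enters linearly, and the only nonlinear term is a logarithm. When efforts are small the logarithm is steep, and it outweighs the network. When efforts are large it is flat, and the network amplifies deviations. We make the following contributions, all for the polynomial costs of~\cite{RC}.

\begin{enumerate}
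\item We prove that the equilibrium of any undirected network exists and is unique for $\tau\le\hat\tau$, where $\hat\tau$ is the threshold of~\cite{RC}. Uniqueness takes one displayed inequality (Section~\ref{sec:unique}).
\item We prove that on any $D$-regular graph with $D\ge2$, the symmetric equilibrium is unstable under simultaneous best responses once $\tau$ exceeds an explicit $\tau_D$. This threshold is sharp and decreases with $D$ (Section~\ref{sec:unstable}).
\item We add two complements, which the proof of the dichotomy does not use. Every connected regular graph that is not complete has an equilibrium with unequal efforts for large $\tau$ (Section~\ref{sec:special}). On directed networks, uniqueness holds with the lowest eigenvalue of the symmetrized adjacency matrix, and can fail with that of the matrix itself (Section~\ref{sec:directed}).
\end{enumerate}

Our techniques are classical, and Section~\ref{sec:related} credits them. The contribution is to apply them to the logarithmic equation, where the thresholds can be read off and no general theorem is required.

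\section{The perishable goods game}

\subsection{Players and Payoffs}

We use the model of~\cite{RC}, with its normalization of costs. The $n$ players are the nodes of a finite graph $G$ without loops. The graph is undirected except in Section~\ref{sec:directed}. Its adjacency matrix is $A$, and $\lambda_{\min}$ is the lowest eigenvalue of $A$. Fix a shelf life $\tau>0$ and a cost exponent $\alpha>0$. Player $i$ chooses an effort $y_i\ge0$ and receives
\[
U_i(y)=1-e^{-\tau(y_i+(Ay)_i)}-\frac{y_i^{\alpha+1}}{\alpha+1}.
\]
From now on we measure effort and shelf life by
\[
x=\frac{\tau}{\alpha}\,y,\qquad \beta=\frac{\alpha+1}{\alpha}\ln\tau-\ln\alpha .
\]

\subsection{Best Response in Logarithmic Form}

\begin{lemma}\label{lem:br}
Against a profile $x\ge0$, player $i$ has exactly one best response. It is the number $x_i'>0$ that satisfies
\begin{equation}\label{eq:br}
\ln x_i'+x_i'+(Ax)_i=\beta .
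\end{equation}
\end{lemma}

\begin{proof}
The marginal utility $\tau e^{-\tau(y_i+(Ay)_i)}-y_i^\alpha$ is positive at $y_i=0$ and decreases strictly to $-\infty$. The best response is therefore its only zero, which is given by $\alpha\ln y_i+\tau(y_i+(Ay)_i)=\ln\tau$. Substitute $y=\alpha x/\tau$ and divide by $\alpha$.
\end{proof}

We write $F(x)=x'$ for the profile of best responses.

\subsection{Equilibrium and Stability}

By Lemma~\ref{lem:br}, the Nash equilibria are exactly the positive solutions of
\begin{equation}\label{eq:ne}
\ln x_i+x_i+(Ax)_i=\beta\qquad(1\le i\le n).
\end{equation}
On a $D$-regular graph, exactly one equilibrium has equal efforts. This \emph{symmetric equilibrium} is $s\one$, where $s$ is the unique root of
\begin{equation}\label{eq:sym}
\ln s+(D+1)s=\beta .
\end{equation}
The symmetric graphs of degree $D$ considered in~\cite{RC} are $D$-regular, and we use no other property of them. Stability has the meaning given by Bramoull\'e and Kranton~\cite{BK}, which is the one used in the instability proof of~\cite{RC}.

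\begin{definition}
An equilibrium $x$ is \emph{stable} if the simultaneous best responses $x^{k+1}=F(x^k)$ converge to $x$ from every profile $x^0$ close enough to $x$.
\end{definition}

\section{Uniqueness and Specialization}

\subsection{A Unique Equilibrium for Short-Lived Content}\label{sec:unique}

Let $m=\max\{0,\,-\lambda_{\min}-1\}$. The only spectral fact we need is the Rayleigh bound
\begin{equation}\label{eq:ray}
-d^{\top}(I+A)\,d\le m\|d\|^2\qquad\text{for all } d\in\mathbb{R}^n .
\end{equation}

\begin{theorem}[Short Shelf Life]\label{thm:unique}
On an undirected graph, a Nash equilibrium exists for every $\tau>0$. It is unique if $m=0$, or if $m>0$ and
\[
\tau\le\hat\tau:=\Big(\frac{\alpha}{m}\Big)^{\frac{\alpha}{\alpha+1}}e^{\frac{\alpha}{(\alpha+1)m}} .
\]
\end{theorem}

\begin{proof}
\emph{Existence.} With $0\ln0=0$, the function
\[
\Phi(x)=\sum_i x_i(\ln x_i-1-\beta)+\tfrac12\,x^{\top}(I+A)\,x
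\]
is continuous on $[0,\infty)^n$ and tends to infinity with $\|x\|$, since $A$ has nonnegative entries. It therefore has a minimizer. The derivative $\partial_i\Phi=\ln x_i+x_i+(Ax)_i-\beta$ is negative for small $x_i>0$. Hence the minimizer has no zero coordinate, and it solves~\eqref{eq:ne}.

\emph{Uniqueness.} For $m>0$, the hypothesis says that $\beta\le\ln\frac1m+\frac1m$. By~\eqref{eq:ne}, every equilibrium has $\ln x_i+x_i\le\beta$, and so $x_i\le 1/m$. Below $1/m$ the slope of $\ln$ exceeds $m$. For $m=0$ it exceeds $m$ everywhere.

Suppose that $x$ and $z$ are equilibria with $d=x-z\ne0$. Subtract their equations~\eqref{eq:ne}, multiply by $d_i$ and sum over $i$. With~\eqref{eq:ray}, this gives the contradiction
\[
m\|d\|^2<\sum_i d_i(\ln x_i-\ln z_i)=-d^{\top}(I+A)\,d\le m\|d\|^2 . \qedhere
\]
\end{proof}

This is the theorem of~\cite[Section 4.1]{RC}, with the endpoint $\tau=\hat\tau$ added.

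\subsection{Instability for Long-Lived Content}\label{sec:unstable}

The second half uses the same subtraction, in the range where the logarithm is flat.

\begin{theorem}[Long Shelf Life]\label{thm:unstable}
On a $D$-regular graph with $D\ge2$, the symmetric equilibrium is not stable if
\[
\tau>\tau_D:=\Big(\frac{\alpha}{D-1}\,e^{\frac{D+1}{D-1}}\Big)^{\frac{\alpha}{\alpha+1}} .
\]
Since $\tau_D$ decreases with $D$, any one shelf life $\tau>\tau_3$ works for all regular graphs of degree $D\ge3$.
\end{theorem}

\begin{proof}
The hypothesis says that $\beta>\ln\frac1{D-1}+\frac{D+1}{D-1}$, which by~\eqref{eq:sym} means $s>\frac1{D-1}$. Start from $t_0\one$, with $t_0\ne s$ as close to $s$ as we wish. By~\eqref{eq:br}, the successive best responses are profiles $t_k\one$ with $\ln t_{k+1}+t_{k+1}+Dt_k=\beta$. Subtract~\eqref{eq:sym}. As $\ln t_{k+1}-\ln s$ and $t_{k+1}-s$ have the same sign,
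\begin{equation}\label{eq:dev}
|\ln t_{k+1}-\ln s|+|t_{k+1}-s|=D\,|t_k-s| .
\end{equation}
In particular, no $t_k$ equals $s$. Above $\frac1{D-1}$ the slope of $\ln$ is less than $D-1$. So whenever $t_{k+1}>\frac1{D-1}$, equation~\eqref{eq:dev} gives $|t_{k+1}-s|>|t_k-s|$. If $t_k$ converged to $s$, this would hold for all large $k$, which is impossible.
\end{proof}

This contains the theorem of~\cite[Section 4.4]{RC}. For quadratic cost ($\alpha=1$) we get $\tau_3=e/\sqrt2<2$ and $\tau_2=e^{3/2}<5$, so the value $\tau=10$ suggested there is covered. The calculation in~\cite{RC} treats only $\alpha=1$. It also evaluates the slope of the best response at one player's effort rather than at the total of her $D$ neighbors, which explains why its condition differs from ours.

Two remarks complete the picture. First, $\tau_D$ cannot be lowered. By~\eqref{eq:br}, the Jacobian of $F$ at $s\one$ is $-\frac{s}{1+s}A$. Its norm $\frac{Ds}{1+s}$ is less than $1$ for $\tau<\tau_D$, so $F$ is then a contraction near $s\one$.

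Second, perturbing a single player is enough. In that case~\eqref{eq:br} shows inductively that no two coordinates of $d^k=x^k-s\one$ have opposite signs. Summing over the players replaces~\eqref{eq:dev} by
\[
\sum_i|\ln x_i^{k+1}-\ln s|+\|d^{k+1}\|_1=D\|d^k\|_1 ,
\]
and the proof ends as before.

\subsection{Existence of a Specialized Equilibrium}\label{sec:special}

The dichotomy is now proved. Instability alone does not produce a second equilibrium, however: a complete graph has $m=0$, and hence only one equilibrium for every $\tau$. Among connected regular graphs, this is the only exception. Any other such graph contains an induced path on three nodes, so that $\lambda_{\min}\le-\sqrt2$ and $m>0$, and the next claim applies.

\begin{claim}\label{cl:special}
An undirected $D$-regular graph with $m>0$ has an equilibrium with unequal efforts whenever
$\tau>\big(\frac{\alpha}{m}\,e^{(D+1)/m}\big)^{\frac{\alpha}{\alpha+1}}$.
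\end{claim}

\begin{proof}
By~\eqref{eq:sym}, the hypothesis means $s>1/m$. The Hessian of $\Phi$ at $s\one$ is $(1+\frac1s)I+A$, and it has the eigenvalue $\frac1s-m<0$. So the equilibrium that minimizes $\Phi$ is not $s\one$.
\end{proof}

\subsection{Directed Networks}\label{sec:directed}

The model of~\cite{RC} also allows directed graphs, with $A_{ij}=1$ when $i$ follows $j$. Lemma~\ref{lem:br} is unchanged. So are Theorem~\ref{thm:unstable} and its proof, provided that everyone follows exactly $D$ players.

The uniqueness theorem of~\cite{RC} rests on a result for undirected graphs, and a directed graph need not have real eigenvalues. The next claim gives a valid directed version and shows that the literal one is false. Only here do we use Brouwer's theorem, that a continuous map of a compact box into itself has a fixed point.

\begin{claim}\label{cl:directed}
Theorem~\ref{thm:unique} holds for directed graphs if $\lambda_{\min}$ is the lowest eigenvalue of $\frac12(A+A^{\top})$. It can fail if $\lambda_{\min}$ is the lowest eigenvalue of $A$, even when all eigenvalues of $A$ are real.
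\end{claim}

\begin{proof}
By~\eqref{eq:br}, $F$ is continuous and maps $[0,e^\beta]^n$ into itself, so an equilibrium exists. Under the first definition of $\lambda_{\min}$, the bound~\eqref{eq:ray} still holds, and the uniqueness proof applies word for word.

For the counterexample, take two pairs $\{p_1,p_2\}$ and $\{q_1,q_2\}$, in which each player follows both members of the other pair. Add three \emph{sources}, who follow nobody, and three \emph{relays}, who each follow $p_1$ and all the sources. Finally, let $q_1$ also follow the three relays.

An eigenvector of $A$ with eigenvalue $t\ne0$ vanishes at the sources and has a common value $c$ at $p_1$ and $p_2$. It then equals $c/t$ at the relays, $2c/t$ at $q_2$, and $2c/t+3c/t^2$ at $q_1$. Thus $c\ne0$, and the remaining equation, at $p_1$ and $p_2$, is $t^3=4t+3$. The nonzero eigenvalues are therefore $-1$ and $(1\pm\sqrt{13})/2$. The second definition gives $1/m=(3+\sqrt{13})/2>3.3$. Choose $\tau$ so that $\beta=4.4<\ln3.3+3.3$, which ensures $\tau<\hat\tau$.

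Consider the box in $[0,e^\beta]^{10}$ where the sources play at least $3$, the relays at most $0.02$, one pair at least $2.4$, and the other pair at most $0.5$. In these four groups, $(Ax)_i$ is respectively $0$, at least $9$, at most $1.06$, and at least $4.8$. The increasing function $\psi(u)=\ln u+u$ satisfies
\[
\psi(3)<\beta,\qquad \psi(0.02)>\beta-9,\qquad \psi(2.4)<\beta-1.06,\qquad \psi(0.5)>\beta-4.8 .
\]
By~\eqref{eq:br}, $F$ maps the box into itself, so the box contains an equilibrium. The two choices of the high pair give disjoint boxes, and hence two equilibria.
\end{proof}

\section{Related Work}\label{sec:related}

Our proof draws on three lines of research.

\textbf{(1) Public goods on networks} were introduced by Bramoull\'e and Kranton~\cite{BK}, whose notion of stability we use. Bramoull\'e, Kranton and D'Amours~\cite{BKD} identified the role of the lowest eigenvalue for linear best responses. They used a quadratic potential in the sense of Monderer and Shapley~\cite{MS}. Our $\Phi$ is such a quadratic plus an entropy term, and Claim~\ref{cl:special} follows their use of the second-order condition. For directed graphs with linear best responses, the symmetrized condition is discussed by Naghizadeh and Liu~\cite{NL}. The perishable model, the dichotomy and the threshold $\hat\tau$ are due to~\cite{RC}, as is the idea of perturbing all players equally.

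\textbf{(2) Uniqueness for nonlinear best responses} was proved by Allouch~\cite{Allouch} under network normality, a bound on the slopes of the best responses in terms of $\lambda_{\min}$. Parise and Ozdaglar~\cite{PO} recover this condition from the theory of variational inequalities. They work with uniform P-functions, because the eigenvalue condition does not guarantee strong monotonicity of the marginal payoffs. To obtain Theorem~\ref{thm:unique} by either route, one must bound the slope of the best response and then invoke, or reprove, the general theorem. Like these arguments, ours compares two equilibria. After taking logarithms, however, the plain pairing with $x-z$, which goes back to Rosen~\cite{Rosen}, is enough, and a minimization gives existence. Cheng, Deng and Ma~\cite{CDM} give other sufficient conditions for uniqueness in public goods games with convex costs.

\textbf{(3) Rewriting the equilibrium conditions} so that a potential or a monotone operator appears is the theme of Zenou and Zhou~\cite{ZZ}. Their work is the closest to ours in method. Taking logarithms is a sign-equivalent transformation in their sense, and we do not claim that device as new. Bracale and Michailidis~\cite{BM} use monotonicity to prove uniqueness when the first-order conditions are, like~\eqref{eq:ne}, nonlinear only in a player's own action. To our knowledge, these ideas had not been used to prove the dichotomy of~\cite{RC}.

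\section{Conclusion}

Both halves of the shelf-life dichotomy compare the slope of a logarithm with a number attached to the network. If all equilibrium efforts are at most $1/m$, two equilibria cannot differ. If the symmetric effort on a $D$-regular graph exceeds $1/(D-1)$, simultaneous best responses amplify small deviations from it.

The two regimes do not cover every shelf life. On a regular graph with $m>0$, the threshold of Claim~\ref{cl:special} is larger than $\hat\tau$, and we do not determine the number of equilibria in between. Locating the shelf life at which uniqueness first fails is a natural next step.

\end{document}
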